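# Data Reconstruction without the Weights: Recovering the Training Set from the Predictions of a Feature-Learning Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data reconstruction attacks recover training examples from a trained model. For neural networks, the known guarantees require access to weights or gradients, whereas deployed models often expose only their predictions. We prove that predictions suffice. We consider a two-layer ReLU network of polynomial width in the mean-field scaling, with both layers trained by noisy gradient flow on the logistic loss. The $n$ training inputs in $\mathbb R^d$ are centered, normalized and robustly linearly independent, and they may be strongly correlated. For fixed hyperparameters and large $n$, a polynomial-time algorithm recovers every label exactly and every input up to error $\xi$. It uses $O(d^4\log(d/\xi))$ predictions of inverse-polynomial accuracy, however wide the network is. The attacker knows neither the weights, nor the initialization, nor the learned kernel. We also show that inverse-polynomial accuracy is necessary: errors of order $1/n$ can hide any given example.

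## 1 Introduction

Data reconstruction, demonstrated for neural classifiers by Haim et al. (2022), is the recovery of individual training examples from a trained model. A growing literature explains when this is possible (Wang et al., 2023; Loo et al., 2024; Iurada et al., 2025; Shen et al., 2026). These results give the attacker weights or gradients. They leave open whether the data are exposed only by the *parameters* of a network, or by the *function* it computes. In the first case, keeping the weights private is a defense. In the second, it is not.

For kernel machines, Barzilai et al. (2025) show that predictions do determine the training set. There, the predictor is a sum of one term per example, and the form of each term is known. A network that learns features has no such decomposition, because its kernel depends on all the unknown examples. To our knowledge, no guarantee for reconstruction from predictions was available for such networks in high dimension.

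We give one for two-layer ReLU networks in the mean-field regime. Our contributions are as follows.

- First, we identify a class of predictors from which the labeled training set can be recovered in polynomial time using inexact queries. Feature learning may reweight the neurons in an unknown way. We use a property that survives the reweighting: each example $x_i$ creates a kink in the neuron density along the hyperplane $x_i^\perp$.
- Next, we prove that noisy gradient flow produces such predictors, up to a small uniform error, at polynomial width and after polynomial time. This gives an end-to-end guarantee (Corollary 4.7).
- Finally, we show that replacing one example changes the trained predictor by only $O(1/n)$. Hence the attack needs inverse-polynomial accuracy, and uniform stability is compatible with complete leakage.

## 2 Related work

**Reconstruction from parameters.** Haim et al. (2022) search for data that satisfy the KKT conditions of the trained network, and Refael et al. (2025) show that this search can have spurious solutions. Loo et al. (2024) prove identifiability at infinite width in the kernel regime, given the initialization. Iurada et al. (2025) study random features with $n=O(d)$ and more than $dn$ parameters, and Tansley et al. (2026) obtain finite-width guarantees for an optimization-based attack. Wang et al. (2023) decompose a tensor built from a gradient. Shen et al. (2026) recover linearly independent inputs from KKT points of networks with polynomial activations, under a rank condition on the neurons. The effect of weight decay on attacks against the weights of feature-learning networks is studied in arXiv:2612.09583.

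**Attacks based on predictions.** The closest work is that of Barzilai et al. (2025), which concerns fixed kernels. For ReLU networks, Smorodinsky et al. (2024) prove membership inference from predictions on nearly orthogonal data, and partial reconstruction in dimension one. Model extraction (Fornasier et al., 2021; Daniely and Granot, 2023) recovers the neurons from queries, at a cost that grows with the width. We never resolve individual neurons. We do borrow from Fornasier et al. the combination of finite differences, whitening and a search for rank-one matrices. Gaussian contractions that isolate a tensor component with inverse-polynomial probability come from Ma et al. (2016) and Schramm and Steurer (2017).

**Mean-field analysis.** The Gibbs form of stationary neuron distributions goes back to Mei et al. (2018), and convergence rates are due to Nitanda et al. (2022) and Chizat (2022). Wu and Mondelli (2025) characterize the features of an infinitely wide network at approximate stationary points, and then use the decay of the free energy to show that training reaches such points. Section 4.2 applies this two-step scheme at finite width. We measure stationarity by Fisher information, as in Balasubramanian et al. (2022), and we condition on all neurons but one, as in Chen et al. (2022).

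## 3 Problem setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the smallest singular value. The standard Gaussian measure is $\gamma$, and $\sigma(z)=\max(z,0)$. Constants $C$ may change from line to line and never depend on $n$, $d$ or the width.

**Network and training.** The training set consists of pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, and $X=[x_1,\dots,x_n]$. The network has $N$ neurons $\theta_j=(a_j,u_j)\in\mathbb R\times\mathbb R^d$, collected in $\Theta$. Its output and loss are
$$
f_\Theta(x)=\frac1N\sum_{j=1}^N\tau(a_j)\,\sigma(u_j^\top x),\qquad \mathcal L_n(\Theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if_\Theta(x_i)}\big).
$$
As is common in this literature, the output weights are clipped: $\tau$ is smooth, odd and not identically zero, and $\tau,\tau'$ are bounded. Starting from $\Theta_0\sim\gamma$, we run noisy gradient flow with weight decay,
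$$
d\theta_j=-\big(N\nabla_{\theta_j}\mathcal L_n(\Theta)+\beta^{-1}\theta_j\big)\,dt+\sqrt{2/\beta}\;dB_j, \tag{1}
$$
with independent Brownian motions $B_j$. The drift has linear growth, so (1) has a unique weak solution. Both $\beta>0$ and $\tau$ are arbitrary but fixed. Any other weight decay $\lambda$, with initial variance $1/(\beta\lambda)$, reduces to (1) by rescaling $\theta$, $\tau$ and time.

**Assumption 1.**

- **(A1)** *Normalization:* $\|x_i\|=1$ for all $i$.
- **(A2)** *Linear independence:* $X^\top X\succeq\kappa^2I_n$ for a constant $\kappa\in(0,1]$.
- **(A3)** *Centering:* the attacker knows a unit vector $x_0$ orthogonal to all the $x_i$.

Condition (A3) holds if the entries of each input sum to zero, or if a known coordinate is unused. Condition (A2) puts no upper bound on the spectrum. For instance, it holds for $x_i=(s_i+o_i)/\sqrt2$, where the $s_i$ are arbitrary unit vectors and the $o_i$ are orthonormal and orthogonal to all of them.

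**Query model.** Given a unit vector $x$, an *$\eta$-oracle* for $f$ returns a number within $\eta$ of $f(x)$. The errors may be adversarial. A *$\xi$-reconstruction* is a list of $n$ pairs that, after reordering, satisfies $\hat y_i=y_i$ and $\|\hat x_i-x_i\|\le\xi$ for all $i$. The attacker knows $n,d,x_0$ and the constants $\beta,\tau,\kappa$. Running time counts real arithmetic operations and eigendecompositions.

## 4 Reconstruction from predictions

### 4.1 Sufficient conditions for reconstruction

For $c\in\mathbb R^n$, let $G_c(u)=\sum_ic_i\,\sigma(u^\top x_i)$.

**Definition 4.1.** A function $f$ is an *$L$-regular predictor* for the training set if
$$
f(x)=\mathbb E_{u\sim\gamma}\big[\psi(G_c(u))\,\sigma(u^\top x)\big],
$$
where $\frac1{Ln}\le y_ic_i\le\frac Ln$ for all $i$, and $\psi\in C^3(\mathbb R)$ satisfies $\psi'\ge1/L$ and $|\psi^{(k)}(z)|\le Le^{L|z|}$ for $0\le k\le3$.

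A linear $\psi$ gives a kernel machine with a fixed kernel. A nonlinear $\psi$ couples all the examples. The next result, proved in Appendix B, requires no knowledge of $\psi$ or $c$.

**Theorem 4.2.** *There is an absolute constant $K$ with the following property. For all $L$ and $\kappa$, there are constants $n_0,C$ and a randomized algorithm such that the following holds. Let Assumption 1 hold with $n\ge n_0$, let $f$ be $L$-regular, and let $\xi,\delta\in(0,1/2)$. Given a $(\xi/d)^K$-oracle for $f$, the algorithm returns a $\xi$-reconstruction with probability at least $1-\delta$. It makes at most $Cd^4\log(d/\xi)$ queries and runs in time $d^C\log(1/\xi)\log(1/\delta)$.*

To describe the algorithm, we work in the space $x_0^\perp$, which contains the data. Let $\Psi=\psi\circ G_c$. The operators $D_v\phi(u)=(u^\top v)\phi(u)-\partial_v\phi(u)$ commute, and $D_v$ is the adjoint of $\partial_v$ in $L^2(\gamma)$. Define
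$$
T(h_1,h_2,h_3,h_4)=n\,\mathbb E_\gamma[\Psi\,D_{h_1}D_{h_2}D_{h_3}D_{h_4}1],\qquad R_v(p)=n\,\mathbb E_\gamma\big[\Psi\,D_v^2\,e^{-(u^\top p)^2/2}\big].
$$
Both can be computed from finite differences of $f$ (Lemma B.1). The tensor $T$ is symmetric. We write $T(v,v')$ for the matrix obtained by fixing two arguments, and $T[Y]$ for the contraction of two indices with a matrix $Y$.

Let $v_1,\dots,v_n$ be the columns of $V=X(X^\top X)^{-1}$. We call them *dual vectors*, since $v_i^\top x_j=\mathbf 1\{i=j\}$.

**Lemma 4.3.** *In the setting of Theorem 4.2, there are matrices with $\|\Gamma_i\|_F\le C$ and $\|\Gamma_{il}\|_F\le C/n$, and numbers with $1/C\le|\lambda_i|\le C$, such that, for all $v,v'$ and with $\alpha=X^\top v$, $\alpha'=X^\top v'$,*
$$
T(v,v')=\sum_i\alpha_i\alpha_i'\,\Gamma_i+\sum_{i,l}\alpha_i\alpha_l'\,\Gamma_{il}, \tag{2}
$$
$$
\big|T(v,v_l,v_j,x_j)+\lambda_j\alpha_j\mathbf 1\{l=j\}\big|\le C\Big(\frac{|\alpha_l|}{n}+\frac{\|\alpha\|_1}{n^2}\Big)\qquad\text{for all }l,j\in[n]. \tag{3}
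$$

The second sum in (2) comes from feature learning. It has $n^2$ terms of size $1/n$, so it cannot be neglected against the first. Moreover, the $\Gamma_i$ need not be close to rank one.

For $\Sigma\succ0$, let $T_\Sigma(v)$ be the matrix defined by $h^\top T_\Sigma(v)=\mathrm{vec}\big(T(v,\Sigma^{-1/2}h)\big)^\top$ for all $h$. Let $\mathcal W(\Sigma)$ be the symmetric matrix with
$$
v^\top\mathcal W(\Sigma)\,v=\|v\|^2+\|T_\Sigma(v)\|_F^2 .
$$
Algorithm 1 uses constants $\zeta,C_*,r_0$ that depend only on $L$ and $\kappa$. All its quantities are computed from the finite-difference estimates.

> **Algorithm 1: Reconstruction from predictions**
>
> **Stage 1 (whitening).** Set $\Sigma=\mathcal W(\mathcal W(I))$.
>
> **Stage 2 (dual vectors).** Repeat the following $\lceil2n^{1/(2\zeta^2\kappa^2)}\log(n/\delta)\rceil$ times. Draw $Y$ with i.i.d. standard Gaussian entries. Let $\hat w$ be a unit eigenvector of $\Sigma^{-1/2}T[Y]\Sigma^{-1/2}$ for the eigenvalue of largest modulus. Minimize
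> $$\|(I-\hat w\hat w^\top)T_\Sigma(v)\|_F^2+\zeta^2\|v\|^2\quad\text{subject to}\quad\|T_\Sigma(v)\|_F=1.$$
> Accept the minimizer if the minimum is at most $C_*^2\zeta^2$.
>
> **Stage 3 (null vectors).** For each accepted $v$, diagonalize $-\nabla^2R_v(0)$. Let $x$ be a unit eigenvector for the eigenvalue closest to zero, and let $\hat y$ be the common sign of the other eigenvalues. Let $J$ be the inverse of the matrix on $x^\perp$, extended by $Jx=0$. Discard $v$ if $x$ or $-x$ is within $\kappa/2$ of an earlier candidate.
>
> **Stage 4 (refinement).** For each remaining candidate, and for $r=r_0,r_0/2,\dots$ while $r>\xi/n^2$, set $s=r^{3/4}$ and replace $x$ by the normalization of $x+sJ\nabla R_v(x/s)$.
>
> **Stage 5 (signs).** Estimate the vector $m$ with $m^\top x=f(x)-f(-x)$, and regress it on the candidates. Flip each candidate whose coefficient has sign different from its label $\hat y$.

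*Proof sketch of Theorem 4.2.* Lemma 4.3 implies that $\Sigma$ is within constant factors of $I+XX^\top$. It also implies that $T_\Sigma(v)$ is nearly rank one exactly when $X^\top v$ is concentrated on one coordinate. This lets Stage 2 find and certify approximate dual vectors.

The second derivative of $\Psi$ along $v_i$ is, up to a relative error $O(1/n)$, a measure of sign $y_i$ supported on $x_i^\perp$. Its density is unknown, but its second moment matrix has kernel $\mathbb Rx_i$ whatever that density is. Stage 3 reads off this kernel. Stage 4 suppresses the remaining error by restricting to thinner and thinner slabs around the hyperplane. ∎

### 4.2 Achieving regularity via noisy gradient training

The flow (1) is a Langevin diffusion for the potential $U(\Theta)=\beta N\mathcal L_n(\Theta)+\|\Theta\|^2/2$.

**Definition 4.4.** A law with density $q\in W^{1,1}_{\rm loc}$ is *$\epsilon$-stationary* if $\frac1N\,\mathbb E_q\|\nabla\log q+\nabla U\|^2\le\epsilon^2$.

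For $\|c\|_1\le\beta$, define a neuron distribution and its predictor by
$$
\rho_c(d\theta)=Z_c^{-1}e^{\tau(a)G_c(u)}\,\gamma(d\theta),\qquad f_c(x)=\mathbb E_{\rho_c}[\tau(a)\sigma(u^\top x)].
$$
To each network we associate the coefficients and the error
$$
c_i(\Theta)=\frac{\beta y_i}{n\,(1+e^{y_if_\Theta(x_i)})},\qquad\Delta(\Theta)=\sup_{\|x\|=1}\big|f_\Theta(x)-f_{c(\Theta)}(x)\big|. \tag{4}
$$
The supremum is needed because the queries are adaptive. The three results below are proved in Appendix C.

**Theorem 4.5.** *Assume (A1). Let $\Theta$ have an $\epsilon$-stationary law with $\mathbb E\|u_j\|^4\le C_0d^2$ for all $j$. Then*
$$
\mathbb E\,\Delta(\Theta)\le C\Big(\sqrt d\,\epsilon+\frac{d^{3/2}\log(2N)}{\sqrt N}\Big),
$$
*where $C$ depends only on $\beta,\tau,C_0$. Whenever $\Delta(\Theta)\le1$, the function $f_{c(\Theta)}$ is $L$-regular, with $L$ depending only on $\beta,\tau$.*

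*Proof sketch.* Given the other neurons, the law of $\theta_j$ has small Fisher information relative to $\rho_c$. A dimension-free Poincaré inequality turns this into closeness of expectations. We apply that to a softmax-weighted test function, which nearly attains the supremum and depends little on any one neuron. ∎

**Lemma 4.6.** *Assume (A1). Along (1), we have $\mathbb E\|u_j\|^4\le Cd^2$ at all times. For each $\epsilon>0$, the set of times at which the law of $\Theta_t$ fails to be $\epsilon$-stationary has Lebesgue measure at most $C/\epsilon^2$. Here $C$ depends only on $\beta,\tau$.*

Combining these statements gives our main result.

**Corollary 4.7.** *There is an absolute constant $K'$ such that, for all $\beta,\tau,\kappa$, there are $n_0,C$ with the following property. Let Assumption 1 hold with $n\ge n_0$ and arbitrary labels. Let $\xi,\delta\in(0,1/2)$, set $P=(d/(\xi\delta))^{K'}$, and train a network of any width $N\ge P$ by (1).*

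*Then, for every $t\ge0$ outside a set of measure at most $P$, Algorithm 1 with a $(1/P)$-oracle for $f_{\Theta_t}$ returns a $\xi$-reconstruction with probability at least $1-\delta$. It makes at most $Cd^4\log(d/\xi)$ queries and runs in time $d^C\log(1/\xi)\log(1/\delta)$.*

In particular, if training stops at a uniformly random time in $[0,P/\delta]$, the attack succeeds with probability at least $1-2\delta$.

**Presence of feature learning.** The tilt $\tau(a)G_c(u)$ of the neuron distribution does not vanish as $n,d,N$ grow. Suppose, for example, that the data are linearly separable with margin $m_0>0$. Since $y_ic_i\ge1/(Ln)$,
$$
\mathrm{Var}_\gamma(G_c)\ge\|\mathbb E_\gamma\nabla G_c\|^2=\tfrac14\Big\|\sum_ic_ix_i\Big\|^2\ge\frac{m_0^2}{4L^2}.
$$
The network therefore cannot be treated as a small perturbation of its initialization.

**Comparison with related work.** The guarantees for networks listed in Section 2 invert equations satisfied by the parameters. Corollary 4.7 uses only approximate function values, and its query complexity does not grow with $N$. It thus also applies to any pruned, quantized or distilled model that is uniformly within $1/P$ of the network. Compared with Barzilai et al. (2025), the kernel is learned and unknown, and the attack provably runs in polynomial time.

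## 5 Reconstruction and stability

The attack does not rely on a large sensitivity to individual examples. The following statement, proved in Appendix D, is a form of uniform stability (Bousquet and Elisseeff, 2002).

**Proposition 5.1.** *Consider two training sets that satisfy (A1) and differ in one example. Let $\Theta,\Theta'$ be networks whose errors (4), computed on the respective training sets, are at most $n^{-2}$. Then*
$$
\sup_{\|x\|=1}|f_\Theta(x)-f_{\Theta'}(x)|\le C/n,
$$
*where $C$ depends only on $\beta,\tau$.*

By Theorem 4.5, the hypothesis holds with high probability for networks trained as in Corollary 4.7. A $(C/n)$-oracle can then answer with a network that never saw the example in question, so no algorithm can reliably recover that example. The accuracy required in Corollary 4.7 must therefore be inverse polynomial, although we do not determine the best exponent.

## 6 Conclusions

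We have shown that the function computed by a feature-learning ReLU network reveals its whole labeled training set, and that polynomially many inexact predictions suffice to extract it efficiently.

The result has clear limits. It requires $n_0\le n<d$, a known direction orthogonal to the data, clipped output weights and continuous-time training. The exponents are large, and the one in the running time depends on $\beta,\tau,\kappa$, so the algorithm is not meant as a practical attack. Natural next questions are *(i)* the regime $n\gg d$, where dual vectors do not exist, and *(ii)* deeper networks.

## A Technical lemmas

Write $z_i=u^\top x_i$, $\chi_i=\mathbf 1\{z_i>0\}$ and $P_i=I-x_ix_i^\top$. Let $\gamma_i$ be $(2\pi)^{-1/2}$ times the standard Gaussian measure on the hyperplane $x_i^\perp$.

**Lemma A.1.**

1. *If $\|c\|_1\le L$ and $\nu\in\{\gamma,\gamma_1,\dots,\gamma_n\}$, then $\int e^{k|G_c|}d\nu\le2e^{k^2L^2/2}$ for all $k\ge0$.*
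2. *Let $g,\phi$ be locally Lipschitz, with values and gradients of at most exponential growth. Then $\mathbb E_\gamma[gD_v\phi]=\mathbb E_\gamma[\phi\,\partial_vg]$, and*
$$
\mathbb E_\gamma[\chi_i\,g\,D_v\phi]=\mathbb E_\gamma[\chi_i\,\phi\,\partial_vg]+(v^\top x_i)\int g\phi\,d\gamma_i. \tag{5}
$$
3. *For $g\in L^2(\gamma)$, we have $\|\mathbb E_\gamma[g\,(uu^\top-I)]\|_F\le\sqrt2\,\|g\|_{L^2(\gamma)}$.*
4. *If a measurable set satisfies $E=-E$, then $\gamma(E+h)\ge e^{-\|h\|^2/2}\gamma(E)$.*

*Proof.* For 1, use $|G_c|\le\sum_i|c_i||z_i|$ and Jensen's inequality. Each $z_i$ is a centered Gaussian of variance at most one under the normalized measure.

For 2, identify $\gamma$ with its density. Then $\gamma D_v\phi=-\partial_v(\gamma\phi)$, and we integrate by parts on the whole space or on $\{z_i>0\}$.

For 3, apply Cauchy–Schwarz with $\mathbb E_\gamma\langle A,uu^\top-I\rangle^2\le2\|A\|_F^2$.

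For 4, symmetry gives $\gamma(E+h)=e^{-\|h\|^2/2}\int_E\cosh(h^\top u)\,d\gamma$. ∎

We also use the following consequence of Cauchy–Schwarz, valid for probability densities $\nu,\rho$:
$$
|\mathbb E_\nu\phi-\mathbb E_\rho\phi|\le\|\sqrt\nu-\sqrt\rho\|_{L^2}\Big(\sqrt{\mathbb E_\nu\phi^2}+\sqrt{\mathbb E_\rho\phi^2}\Big). \tag{6}
$$

**Lemma A.2.** *Assume (A1) and $\|c\|_1,\|c'\|_1\le\beta$. The following hold with $C$ depending only on $\beta,\tau$.*

1. *We have $1\le Z_c\le C$ and $\mathbb E_{\rho_c}(u^\top x)^2\le C\|x\|^2$. The function $f_c$ is $C$-Lipschitz, and $|f_c(x)-f_{c'}(x)|\le C\|c-c'\|_1$ for unit $x$.*
2. *Every probability density $\nu$ satisfies $\|\sqrt\nu-\sqrt{\rho_c}\|_{L^2}^2\le C\,\mathbb E_\nu\|\nabla\log(\nu/\rho_c)\|^2$.*

*Proof.* Since $\tau$ is odd, Jensen's inequality gives $Z_c\ge1$. The upper bound on $Z_c$, the moment bound and the Lipschitz bound follow from Lemma A.1(1). Also, $\partial_{c_i}f_c(x)$ is the covariance of $\tau(a)\sigma(u^\top x)$ and $\tau(a)\sigma(z_i)$ under $\rho_c$, so it is bounded. This proves 1.

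For 2, we first show that $\rho_c$ satisfies a Poincaré inequality with constant $C$. We use a result of Brigati and Pedrotti (2024): if $H$ is $\Lambda$-Lipschitz, then the probability measure proportional to $e^{-H}\gamma$ is the image of $\gamma$ under a map whose Lipschitz constant depends only on $\Lambda$. As $G_c$ is $\beta$-Lipschitz, the law of $u$ given $a$ has Poincaré constant at most $C$. So does the law of $a$, because its density relative to $\gamma$ lies in $[1/C,C]$.

For a smooth compactly supported $g$, let $\bar g(a)=\mathbb E[g\mid a]$. Then
$$
\bar g'(a)=\mathbb E[\partial_ag\mid a]+\tau'(a)\,\mathrm{Cov}(g,G_c\mid a).
$$
The conditional Poincaré inequality, applied to $g$ and to $G_c$, gives $\bar g'(a)^2\le C\,\mathbb E[\|\nabla g\|^2\mid a]$. Therefore
$$
\mathrm{Var}(g)=\mathbb E\,\mathrm{Var}(g\mid a)+\mathrm{Var}(\bar g)\le C\,\mathbb E\|\nabla g\|^2,
$$
and this extends to $H^1(\rho_c)$ by density. Take $g=\sqrt{\nu/\rho_c}$, and note that $\mathbb E(g-1)^2=2(1-\mathbb Eg)\le2\,\mathrm{Var}(g)$. ∎

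## B Proofs for Section 4.1

In this appendix, all vectors other than $x_0$ and the query points lie in $x_0^\perp$. We abbreviate $\psi^{(k)}(G_c(u))$ as $\psi^{(k)}$. Constants in $C$ and $O(\cdot)$ depend only on $L,\kappa$, and not on $\zeta$. We first choose $\zeta$ sufficiently small, and then $n_0\ge\zeta^{-2}$ sufficiently large. By Lemma A.1(1), each $\psi^{(k)}$ with $k\le3$ has bounded moments of every fixed order under $\gamma$ and the $\gamma_i$.

### B.1 Proof of Lemma 4.3

We have $\partial_vG_c=\sum_ic_i\alpha_i\chi_i$, so $|\partial_vG_c|\le L\|\alpha\|_1/n$. Move $D_v$ onto $\Psi$ and apply (5) to each term. For a smooth $\phi$ with polynomially growing derivatives, this gives
$$
\mathbb E_\gamma[\Psi D_vD_{v'}\phi]=\sum_ic_i\alpha_i\alpha'_i\int\psi'\phi\,d\gamma_i+\sum_{i,l}c_ic_l\alpha_i\alpha'_l\,\mathbb E_\gamma[\psi''\chi_i\chi_l\,\phi]. \tag{7}
$$
Since $D_hD_{h'}1=h^\top(uu^\top-I)h'$, we obtain (2) with
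$$
\Gamma_i=nc_i\int\psi'\,(uu^\top-I)\,d\gamma_i,\qquad\Gamma_{il}=nc_ic_l\,\mathbb E_\gamma[\psi''\chi_i\chi_l\,(uu^\top-I)].
$$
The norm bounds follow from Lemma A.1(3). For $\Gamma_i$, apply it on $x_i^\perp$ after writing $uu^\top-I=(uu^\top-P_i)-x_ix_i^\top$.

To prove (3), use the symmetry of $T$ and apply (7) with directions $v_l,v_j$ and with $\phi=D_vz_j=(u^\top v)z_j-\alpha_j$. On $x_j^\perp$, this $\phi$ equals $-\alpha_j$. Setting $\lambda_j=nc_j\int\psi'd\gamma_j$, so that $1/C\le|\lambda_j|\le C$, we get
$$
T(v,v_l,v_j,x_j)=-\lambda_j\alpha_j\mathbf 1\{l=j\}+nc_lc_j\,\mathbb E_\gamma[\psi''\chi_l\chi_jD_vz_j].
$$
Almost everywhere, $\chi_jD_vz_j=D_v\sigma(z_j)$. By (5), the last expectation equals
$$
\mathbb E_\gamma[\chi_l\,\sigma(z_j)\,\psi'''\,\partial_vG_c]+\alpha_l\int\psi''\sigma(z_j)\,d\gamma_l=O\big(\|\alpha\|_1/n+|\alpha_l|\big).
$$
Since $n|c_lc_j|\le L^2/n$, this proves (3). ∎

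### B.2 What the queries reveal

**Lemma B.1.** *Let $\|p\|\le\Lambda$, where $1\le\Lambda\le1/\eta$. From $O(d^4)$ calls to an $\eta$-oracle, one can estimate $T$, $\nabla R_v(p)$ and $\nabla^2R_v(p)$, simultaneously for all $v$, with Frobenius error at most $C(1+\|v\|^2)(d\Lambda)^{K_0}\eta^{1/5}$. Here $K_0$ is absolute.*

*Proof.* Let $\varphi$ be the density of $Z\sim\mathcal N(0,1)$, and set $\sigma_s(z)=\mathbb E\,\sigma(z+sZ)$. Then $\partial_s\sigma_s(z)=\varphi(z/s)$ and $\sigma_s''(z)=\varphi(z/s)/s$. By (A3), $\Psi$ does not depend on the coordinate along $x_0$. Hence
$$
F(p,s):=f(p+sx_0)=\mathbb E_\gamma[\Psi\,\sigma_s(u^\top p)].
$$
With $k_p(u)=e^{-(u^\top p)^2/2}$, it follows that
$$
\mathbb E_\gamma[\Psi k_p]=\sqrt{2\pi}\,\partial_sF(p,1),\qquad\mathbb E_\gamma[\Psi k_p\,uu^\top]=\sqrt{2\pi}\,\nabla_p^2F(p,1),
$$
$$
\mathbb E_\gamma[\Psi\,u^{\otimes4}]=-\sqrt{2\pi}\,\nabla_p^4F(0,1).
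$$
The moments of orders $0$, $2$ and $4$ at $p=0$ determine $T$. Next, set $\tilde v=v+(v^\top p)p$. Direct computation gives $D_v^2k_p=((u^\top\tilde v)^2-v^\top\tilde v)k_p$, so
$$
R_v(p)=n\sqrt{2\pi}\,\big(\tilde v^\top\nabla_p^2F(p,1)\tilde v-(v^\top\tilde v)\,\partial_sF(p,1)\big).
$$
Thus all the required quantities are linear combinations of partial derivatives of $F$ of order at most four. The coefficients are bounded by $1+\|v\|^2$ times a fixed polynomial in $d$ and $\Lambda$.

For $s\ge1$, all derivatives of $(z,s)\mapsto\sigma_s(z)$ of orders one to five are bounded. The corresponding partial derivatives of $F$ are therefore $O(1)$. By homogeneity of $f$, the oracle evaluates $F$ near $(p,1)$ and $(0,1)$ with error $O(\eta\Lambda)$. Forward differences with step $h=(\eta\Lambda)^{1/5}$ then have error $O(h+\eta\Lambda/h^4)=O(h)$ per entry. There are $O(d^4)$ entries. ∎

We take $K$ large enough that the symmetrized estimate $\hat T$ satisfies $\|\hat T-T\|_F\le d^{-4}$.

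### B.3 Whitening

Let $B_j=v_jx_j^\top$, and let $\mathbf B$ have columns $\mathrm{vec}(B_j)$. Since $\|V\|\le1/\kappa$ and the $x_j$ are unit vectors, $\|V\,\mathrm{diag}(b)X^\top\|_F\le\|b\|/\kappa$ for all $b$. Hence $\|\mathbf B\|\le1/\kappa$.

For $\Sigma\succ0$, let $W=\Sigma^{-1/2}X$, with columns $w_l$. By (2),
$$
T_\Sigma(v)=\sum_lw_l\,\mathrm{vec}(T(v,v_l))^\top,\qquad T(v,v_l)=\alpha_l\Gamma_l+\sum_i\alpha_i\Gamma_{il}. \tag{8}
$$
The last sum has norm at most $C\|\alpha\|/\sqrt n$. Therefore
$$
\|T_\Sigma(v)\|_F\le C\|W\|\|\alpha\|. \tag{9}
$$
The $n\times n$ matrix $S(v)=V^\top\Sigma^{1/2}T_\Sigma(v)\mathbf B$ has entries $T(v,v_l,v_j,x_j)$. Summing the squares in (3) gives
$$
\|S(v)+\mathrm{diag}(\lambda_j\alpha_j)\|_F\le C\|\alpha\|/\sqrt n. \tag{10}
$$
For large $n$, the diagonal of $S(v)$ thus has norm at least $\|\alpha\|/C$. Its $j$-th entry is bounded by $\|\Sigma^{1/2}v_j\|$ times the norm of the $j$-th column of $T_\Sigma(v)\mathbf B$. Hence
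$$
\|T_\Sigma(v)\|_F\ge\frac{\|\alpha\|}{C\max_j\|\Sigma^{1/2}v_j\|}. \tag{11}
$$

**Lemma B.2.** *The matrix computed in Stage 1 satisfies $C^{-1}(I+XX^\top)\preceq\Sigma\preceq C(I+XX^\top)$.*

*Proof.* First use the exact tensor, and let $\Sigma_1=\mathcal W(I)$ and $\Sigma_2=\mathcal W(\Sigma_1)$. Since $\|v_j\|\le1/\kappa$, (11) gives $\Sigma_1\succeq I+XX^\top/C$, so $\|\Sigma_1^{-1/2}X\|\le C$. By (8) and the triangle inequality,
$$
\|T_I(v_j)\|_F\le\|\Gamma_j\|_F+\sum_l\|\Gamma_{jl}\|_F\le C,
$$
so $\|\Sigma_1^{1/2}v_j\|\le C$. Applying (9) and (11) with $\Sigma_1$ proves the claim for $\Sigma_2$.

By (2), $\|T\|_F\le Cn$. The map $\mathcal W(\Sigma)-I$ is quadratic in $T$ and linear in $\Sigma^{-1}$, and inversion is $1$-Lipschitz on matrices $\succeq I$. Replacing $T$ by $\hat T$ therefore changes $\Sigma_1$ by $O(nd^{-4})$ and $\Sigma_2$ by $O(n^3d^{-4})$ in operator norm. The latter is at most $1/2$ for large $n_0$, and $\Sigma_2\succeq I$. ∎

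From now on, $\Sigma$ is the computed matrix. By Lemma B.2, $\|W\|$ and $\|\Sigma^{1/2}V\|$ are at most $C$. Since $(\Sigma^{1/2}V)^\top W=I$, we also have $s_{\min}(W)\ge1/C$. Equations (8), (9) and (11) now give
$$
\|\alpha\|/C\le\|T_\Sigma(v)\|_F\le C\|\alpha\|,\qquad\|T_\Sigma(v_i)-w_i\,\mathrm{vec}(\Gamma_i)^\top\|_F\le C/\sqrt n. \tag{12}
$$
Moreover, $\|\hat T_\Sigma(v)-T_\Sigma(v)\|_F\le d^{-4}\|v\|$, because $\Sigma\succeq I$.

### B.4 Finding the dual vectors

We say that $v$ *isolates* $i$ if $\|v\|\le C$, $1/C\le|\alpha_i|\le C$ and $\sum_{j\ne i}\alpha_j^2\le C\zeta^2$.

**Lemma B.3.** *There is a constant $C_*$, independent of $\zeta$, such that every vector accepted in Stage 2 isolates some index. With probability at least $1-\delta$, every index is isolated by an accepted vector.*

*Proof.* **Accepted vectors.** Fix $C_*$ for the moment, and let $v$ be accepted. Then $\|v\|\le C_*$. Consequently, $\|T_\Sigma(v)\|_F\in[1/2,2]$ and
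$$
\|(I-\hat w\hat w^\top)T_\Sigma(v)\|_F\le C\zeta. \tag{13}
$$
By (12), $1/C\le\|\alpha\|\le C$. By (13), $T_\Sigma(v)$ is within $C\zeta$ of a matrix of rank at most one in Frobenius norm. The same holds for $S(v)$, since $\Sigma^{1/2}V$ and $\mathbf B$ have bounded norms. By (10), it also holds for $\mathrm{diag}(\lambda_j\alpha_j)$. The Eckart–Young theorem now shows that $v$ isolates some index $i'$.

By (12), $T_\Sigma(v)=\alpha_{i'}w_{i'}\mathrm{vec}(\Gamma_{i'})^\top+O(\zeta)$. Together with (13), this shows that the lines spanned by $\hat w$ and $w_{i'}$ make an angle $O(\zeta)$.

**A favorable draw.** Fix $i$. By (2), $\Sigma^{-1/2}T[Y]\Sigma^{-1/2}=WA(Y)W^\top$, where
$$
A(Y)_{kl}=\langle T(v_k,v_l),Y\rangle=\mathbf 1\{k=l\}\langle\Gamma_k,Y\rangle+\langle\Gamma_{kl},Y\rangle.
$$
The first term defines a diagonal matrix with expected operator norm $O(\sqrt{\log n})$. The second has expected Frobenius norm $O(1)$. Hence the symmetric set
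$$
E=\{Y:\|A(Y)\|\le C\sqrt{\log n},\ \|Y\|_F\le Cd\}
$$
has Gaussian measure at least $1/2$. Put $b=\sqrt{\log n}/\zeta$. As $\|B_i\|_F\le1/\kappa$, Lemma A.1(4) gives
$$
\Pr(Y\in E+bB_i)\ge\tfrac12\,n^{-1/(2\zeta^2\kappa^2)}. \tag{14}
$$
Applying (3) with $v=v_k$ and $j=i$ yields
$$
A(B_i)_{kl}=-\lambda_i\mathbf 1\{k=l=i\}+O\big(\mathbf 1\{k=l\}/n+1/n^2\big).
$$
The error matrix has operator norm $O(1/n)$. On the event in (14), we therefore have
$$
\big\|\Sigma^{-1/2}\hat T[Y]\Sigma^{-1/2}+b\lambda_iw_iw_i^\top\big\|\le C\sqrt{\log n}=C\zeta b.
$$
Since $|\lambda_i|\|w_i\|^2\ge1/C$, the Davis–Kahan theorem shows that the lines spanned by $\hat w$ and $w_i$ make an angle $O(\zeta)$.

By (12), the feasible multiple of $v_i$ then has objective value at most $C_*^2\zeta^2$, for a constant depending only on $L,\kappa$. This defines $C_*$. The minimizer is thus accepted, and it isolates an index $i'$ such that the lines of $w_{i'}$ and $w_i$ make an angle $O(\zeta)$. As $W$ has bounded condition number, $i'=i$ for small $\zeta$. The lemma follows from (14) and a union bound over $i$. ∎

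### B.5 From dual vectors to examples

**Lemma B.4.** *Let $v$ isolate $i$, and let $r_0=C_1\zeta^2$ for a suitable constant $C_1$. Suppose that $\nabla^2R_v(0)$ is estimated within $\zeta^2$, and that each gradient in Stage 4 is estimated within $r^{9/8}$. Then Stage 3 gives $\hat y=y_i$ and a vector within $r_0$ of $\pm x_i$. Stage 4 returns a vector within $\xi/n^2$ of $\pm x_i$.*

*Proof.* By (7), $R_v(p)=\int k_p\,d(\mu+\nu)$ for the signed measures
$$
\mu=nc_i\alpha_i^2\,\psi'\gamma_i,\qquad\nu=\sum_{j\ne i}nc_j\alpha_j^2\,\psi'\gamma_j+n(\partial_vG_c)^2\psi''\gamma.
$$
The weights in $\nu$ are small:
$$
\sum_{j\ne i}n|c_j|\alpha_j^2\le C\zeta^2,\qquad n(\partial_vG_c)^2\le\frac{L^2\|\alpha\|_1^2}{n}\le C\Big(\frac1n+\zeta^2\Big)\le C\zeta^2. \tag{15}
$$

**Stage 3.** Let $M=\int uu^\top d\mu$. The measure $\mu$ is supported on $x_i^\perp$, and $\psi'\ge1/L$. Thus
$$
Mx_i=0,\qquad P_i/C\preceq y_iM\preceq CP_i.
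$$
By (15), the estimate of $-\nabla^2R_v(0)=\int uu^\top d(\mu+\nu)$ is within $C\zeta^2$ of $M$ in operator norm. The zero eigenvalue of $M$ is simple, and it is separated from the other eigenvalues by $1/C$. Standard spectral perturbation gives $\hat y=y_i$, a vector $x$ within $C_1\zeta^2$ of $\pm x_i$, and $\|J-M^+\|\le C\zeta^2$. Here $M^+$ is the pseudoinverse. We take $\zeta$ small enough that $r_0\le\kappa/4$.

**Stage 4.** Suppose that $\|x-x_i\|\le r\le r_0$; the case of $-x_i$ is identical. With $s=r^{3/4}$, let
$$
g=-s\nabla R_v(x/s)=\int(u^\top x)\,u\,k_{x/s}\,d(\mu+\nu).
$$
We bound its two parts by testing against an arbitrary unit vector $h$.

On $x_i^\perp$, the Gaussian variable $u^\top x$ has standard deviation at most $r$. Since $|1-k_{x/s}|\le(u^\top x)^2/(2s^2)$, the contribution of $\mu$ is $Mx+O(r^3/s^2)$.

On $x_j^\perp$ with $j\ne i$, the standard deviation of $u^\top x$ is $\|P_jx\|\ge\kappa-r\ge\kappa/2$. Under $\gamma$, it equals one. In both cases $u^\top x$ has bounded density, so the integral of $(u^\top x)^2k_{x/s}^2$ is $O(s^3)$. Apply Cauchy–Schwarz, with $(u^\top h)\psi'$ or $(u^\top h)\psi''$ as the other factor, and use (15). The contribution of $\nu$ is then $O(s^{3/2})$.

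Consequently, the estimate $\hat g$ of $g$ equals $Mx+O(r^{9/8})$. Since $M^+M=P_i$ and $\|Mx\|\le Cr$,
$$
x-J\hat g=(x^\top x_i)\,x_i+O\big((\zeta^2+r^{1/8})\,r\big).
$$
For small $\zeta$, the normalized vector is within $r/2$ of $x_i$. The claim follows by induction. ∎

### B.6 Proof of Theorem 4.2

All the points $p$ used by the algorithm have norm at most $n^2/\xi$, and $n<d$. By Lemma B.1, a sufficiently large absolute $K$ provides every accuracy required above. The constants $C$ are absorbed because $d>n_0$.

Work on the event of Lemma B.3. By (A2), $\|x_i\pm x_j\|\ge\sqrt2\kappa$ for $i\ne j$. Since $r_0\le\kappa/4$, Stage 3 keeps exactly one candidate per index. By Lemma B.4, after Stage 4 all the labels are correct, and $\|\hat x_i-\varsigma_ix_i\|\le\xi/n^2$ for some signs $\varsigma_i$.

It remains to find these signs. Since $\sigma(z)-\sigma(-z)=z$, the vector in Stage 5 is
$$
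m=\mathbb E_\gamma[\Psi u]=\mathbb E_\gamma\nabla\Psi=\sum_im_ix_i,\qquad m_i=c_i\,\mathbb E_\gamma[\psi'\chi_i].
$$
Here $y_im_i\ge1/(2L^2n)$ and $\|m\|\le C$. With $2d$ queries, we estimate $m$ within $2\eta\sqrt d$. The matrix of candidates is within $n^{-3/2}$ of $X\,\mathrm{diag}(\varsigma)$ in operator norm. By (A2), the regression coefficients equal $\varsigma_im_i+O(n^{-3/2}+\eta\sqrt d)$. For large $n_0$, their signs are $\varsigma_iy_i$, so Stage 5 orients every candidate correctly.

Lemma B.1 is used once at $p=0$, and $O(n\log(d/\xi))$ times in Stage 4. In Stage 4, only derivatives of $F$ of order at most three are needed, at a cost of $O(d^3)$ queries per step. This gives the query bound. Each repetition of Stage 2 solves an eigenvalue problem and a generalized eigenvalue problem of dimension $d-1$, which gives the running time. ∎

## C Proofs for Section 4.2

### C.1 Proof of Theorem 4.5

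**One neuron given the others.** Differentiating $U$ shows that, almost everywhere,
$$
\nabla_{\theta_j}U(\Theta)=-(\nabla\log\rho_c)(\theta_j)\quad\text{with }c=c(\Theta).
$$
Let $\Theta^j$ be $\Theta$ with $\theta_j$ replaced by zero, and let $c^j=c(\Theta^j)$. Then
$$
\sup_{\|x\|=1}|f_\Theta(x)-f_{\Theta^j}(x)|+\|c(\Theta)-c^j\|_1\le C\|u_j\|/N. \tag{16}
$$
Replacing $c(\Theta)$ by $c^j$ therefore changes $(\nabla\log\rho_c)(\theta_j)$ by at most $C(1+\|u_j\|)^2/N$.

Let $q_j$ be the conditional density of $\theta_j$ given $\Theta^j$. Its score is $\nabla_{\theta_j}\log q$. Setting $I_j=\mathbb E_{q_j}\|\nabla\log(q_j/\rho_{c^j})\|^2$, we obtain
$$
\frac1N\sum_j\mathbb EI_j\le2\epsilon^2+Cd^2/N^2.
$$
Let $\phi^j$ be any test functions that depend measurably on $\Theta^j$ and satisfy $|\phi^j(a,u)|\le C\|u\|$. Lemma A.2, (6) and Cauchy–Schwarz give
$$
\frac1N\sum_j\Big|\mathbb E\big[\phi^j(\theta_j)-\mathbb E_{\rho_{c^j}}\phi^j\big]\Big|\le C\sqrt d\,(\epsilon+d/N). \tag{17}
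$$

**Uniformity in the query.** Let $\mathcal F$ consist of the functions $\pm\tau(a)\sigma(u^\top x)$, with $x$ in a $(1/N)$-net of the unit sphere. We can take $|\mathcal F|\le2(3N)^d$. For $\phi\in\mathcal F$, put
$$
\Delta_\phi(\Theta)=\frac1N\sum_j\phi(\theta_j)-\mathbb E_{\rho_{c(\Theta)}}\phi.
$$
Let $\omega(\Theta)$ be the probability vector on $\mathcal F$ with $\omega_\phi\propto e^{\sqrt N\Delta_\phi}$. Its entropy is at most $\log|\mathcal F|$, so
$$
\max_\phi\Delta_\phi\le\frac1N\sum_j\sum_\phi\omega_\phi(\Theta)\big(\phi(\theta_j)-\mathbb E_{\rho_{c(\Theta)}}\phi\big)+\frac{\log|\mathcal F|}{\sqrt N}. \tag{18}
$$
By (16) and Lemma A.2(1), $|\Delta_\phi(\Theta)-\Delta_\phi(\Theta^j)|\le C\|u_j\|/N$ for all $\phi$. The softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $\|\omega(\Theta)-\omega(\Theta^j)\|_1\le C\|u_j\|/\sqrt N$.

In the $j$-th term of (18), replace $\omega(\Theta)$ by $\omega(\Theta^j)$ and $c(\Theta)$ by $c^j$. This costs at most $Cd/\sqrt N$ in expectation. What remains is bounded by (17), with $\phi^j=\sum_\phi\omega_\phi(\Theta^j)\phi$.

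Finally, $f_\Theta-f_{c(\Theta)}$ has Lipschitz constant at most $C(1+N^{-1}\sum_j\|u_j\|)$. Passing from the net to the sphere thus costs $C\sqrt d/N$ in expectation. Adding these terms proves the bound on $\mathbb E\Delta$.

**Regularity.** Integrating out $a$ writes $f_c$ as in Definition 4.1, with
$$
\psi(z)=Z_c^{-1}\,\mathbb E_{a\sim\gamma}\big[\tau(a)e^{\tau(a)z}\big].
$$
The growth bounds hold because $\tau$ is bounded and $Z_c\ge1$. As $\tau$ is odd,
$$
\psi'(z)=Z_c^{-1}\,\mathbb E_\gamma[\tau(a)^2\cosh(\tau(a)z)]\ge1/C.
$$
If $\Delta(\Theta)\le1$, then Lemma A.2(1) and $f_c(0)=0$ give $|f_\Theta(x_i)|\le C$. By (4), $1/(Cn)\le y_ic_i(\Theta)\le\beta/n$. ∎

### C.2 Proof of Lemma 4.6

We have $\|N\nabla_{u_j}\mathcal L_n\|\le\|\tau\|_\infty$. By variation of constants, $u_j(t)$ is within $\beta\|\tau\|_\infty$ of a stationary Ornstein–Uhlenbeck process with marginal $\gamma$. This proves the moment bound.

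Let $q_t$ be the law of $\Theta_t$, let $\pi\propto e^{-U}$, and let $I(t)=\mathbb E\|\nabla\log q_t+\nabla U\|^2$. For a smooth potential, the classical entropy dissipation inequality (Bakry et al., 2014, Section 5.2) reads
$$
\int_0^\infty I(t)\,dt\le\beta\,\mathrm{KL}(q_0\|\pi).
$$
Since $q_0=\gamma$ and $\mathcal L_n\ge0$, the right side is at most $\beta^2N\,\mathbb E\mathcal L_n(\Theta_0)\le CN$.

To pass to the ReLU, replace $\sigma(z)$ by $k^{-1}\log(1+e^{kz})$, and call the resulting smooth potential $U_k$. The bound $CN$ is uniform in $k\ge1$. The gradients $\nabla U_k$ have uniformly linear growth and converge to $\nabla U$ almost everywhere. By Girsanov's theorem, each $q_t$ has a density, and dominated convergence then shows that the laws at time $t$ converge to $q_t$ in total variation. The representation
$$
I(t)=\sup_{g\in C_c^\infty}\mathbb E_{q_t}\big[2\,(g^\top\nabla U-\nabla\cdot g)-\|g\|^2\big]
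$$
gives $I(t)\le\liminf_kI_k(t)$. By Fatou's lemma, $\int_0^\infty I(t)\,dt\le CN$. Markov's inequality concludes the proof. ∎

### C.3 Proof of Corollary 4.7

Let $\eta=(\xi/d)^K$ and $\epsilon=\eta\delta/d$. For a sufficiently large absolute $K'$ and large $n_0$, Lemma 4.6 gives $\epsilon$-stationarity outside a set of times of measure at most $P$. At all other times, Theorem 4.5 gives $\mathbb E\Delta(\Theta_t)\le\eta\delta/4$ for every $N\ge P$.

Thus $\Delta(\Theta_t)\le\eta/2$ with probability at least $1-\delta/2$. On this event, a $(1/P)$-oracle for $f_{\Theta_t}$ is an $\eta$-oracle for the $L$-regular predictor $f_{c(\Theta_t)}$. Apply Theorem 4.2 with failure probability $\delta/2$. ∎

## D Proof of Proposition 5.1

Index the examples of both training sets by $[n+1]$. Let $c,c'$ be the two coefficient vectors, each extended by zero on the missing example. Put $D=\sup_{\|x\|=1}|f_c(x)-f_{c'}(x)|$.

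The squared Hellinger distance is at most the KL divergence. By (6) and Lemma A.2(1),
$$
D^2/C\le\mathrm{KL}(\rho_c\|\rho_{c'})+\mathrm{KL}(\rho_{c'}\|\rho_c)=\sum_{i=1}^{n+1}(c_i-c_i')\big(f_c(x_i)-f_{c'}(x_i)\big).
$$
The coefficient in (4) is a decreasing function of the prediction. Hence, for each shared example, $(c_i-c_i')(f_\Theta(x_i)-f_{\Theta'}(x_i))\le0$. Since both errors (4) are at most $n^{-2}$, the shared examples contribute at most $4\beta/n^2$ to the sum. The two remaining examples contribute at most $2\beta D/n$.

Therefore $D^2\le C(n^{-2}+D/n)$, which gives $D\le C/n$. The claim follows from the triangle inequality. ∎
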